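\documentclass[journal,11pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,mathtools,cite}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\mc}[1]{\mathcal{#1}}
\newcommand{\hB}{\hat{\mathcal B}}
\newcommand{\res}{\mathrm{res}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\eqdef}{\coloneqq}
\newcommand{\inner}[2]{\langle #1,#2\rangle}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{standing}[theorem]{Standing Assumption}
\newtheorem{assumption}[theorem]{Assumption}

\begin{document}
\title{The worst-case finite-sample residual of\\ data-driven forward-backward splitting}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the forward-backward (FB) method in $\R^n$ when its forward operator is replaced by an average of $s$ cocoercive samples with bounded noise. We show that after $K\le s$ iterations the worst-case residual of the true inclusion is of order $K^{-1/2}+\sqrt{K\min\{K,n\}}/s$. For $K>s$ it grows like $\sqrt{\ln K}$ until it reaches constant order, even in the plane. Our upper and lower bounds agree up to a factor $\sqrt{\ln s}$ for all $K$, $s$ and $n\ge2$, and up to constants for all $K\le s$ outside a polylogarithmic transition window. The best stopping time therefore yields the rate $\min\{n^{1/4}s^{-1/2},s^{-1/3}\}$, up to a factor $(\ln s)^{1/4}$ near the crossover. We also give explicit high-confidence certificates, and apply them to stochastic Nash games that need not be strongly monotone.
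\end{abstract}

\section{Introduction}\label{sec:intro}
\IEEEPARstart{M}{any} problems in optimization, control and game theory ask for a point $x^\star\in\R^n$ such that
\[
0\in\mc A(x^\star)+\mc B(x^\star),
\]
where $\mc A$ is maximally monotone and $\mc B$ is an expectation. If the underlying distribution is known only through $s$ samples, one may average over them and run $K$ forward-backward (FB) steps on the empirical problem. The output $x^K$ is an $\varepsilon$-zero of $\mc A+\mc B$ when $\res(x^K)\le\varepsilon$, where
\[
\res(x)\eqdef\mathrm{dist}\big(0,\mc A(x)+\mc B(x)\big).
\]
Further iterations solve the empirical problem more accurately, but they also let $x^K$ adapt to the sample. This paper quantifies that trade-off.

\subsection{Finite-sample certificates and related work}
Fabiani and Franci \cite{FF} approached the question through algorithmic stability \cite{BE,HRS}. At fixed confidence, the radius in their main results \cite[Ths.~3.4 and 3.8]{FF} is an empirical loss plus a statistical term. The latter has order $K/\sqrt s$ for cocoercive operators, and order $1/((1-\tau)\sqrt s)$ for strongly monotone ones, $\tau$ being the contraction factor. Martin, Fabiani and Belgioioso \cite{MFB} observed that this empirical loss need not vanish as $s\to\infty$. They obtained consistent certificates, for the more general Davis--Yin method, by bounding the operator error directly. Their argument inserts a replace-one sensitivity of order $K/s$ into a martingale inequality, a route that again costs $K/\sqrt s$. Balanced against the optimization error $K^{-1/2}$, such a term gives the rate $s^{-1/6}$.

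Two general tools do better. Stability in gradients \cite{Lei,FL,NN}, whose high-probability form builds on \cite{BKZ}, avoids the loss of a factor $\sqrt s$. Uniform convergence of gradients \cite{MBM} gives errors of order $\sqrt{n/s}$, up to logarithms, on bounded sets. For smooth convex losses, Zhang, Yang and Jin \cite{ZYJ} localized the latter by using cocoercivity to control variances, an idea that we reuse.

On the negative side, lower bounds on the excess risk of gradient descent appear in \cite{AKL,ZTZ,SSK,Livni}. From this literature we borrow the idea of storing the sample in the iterate. Uniform laws for subdifferentials can fail in the plane \cite{TR}. Finally, other algorithms reach a small residual at nearly parametric rates \cite{Foster,CL,YL}, or at rate $\sqrt{n/s}$ without smoothness \cite{ADS}. Our subject is the unmodified FB scheme of \cite{FF}, for which we know of no matching bounds.

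\subsection{Summary of contribution}
Our main result, Theorem~\ref{th:main}, is expressed through the function
\begin{equation}\label{eq:Psi}
\Psi(K,s,n)\eqdef
\begin{cases}
\dfrac1{\sqrt K}+\dfrac{\sqrt{K\min\{K,n\}}}{s}, & K\le s,\\[3mm]
\min\left\{1,\sqrt{\dfrac{n\ln K}{s\ln s}}\right\}, & K>s.
\end{cases}
\end{equation}
\begin{enumerate}
\item[(i)] In the cocoercive case, the worst-case residual lies between constant multiples of $\Psi(K,s,n)$ and $\Psi(K,s,n\ln s)$. For $K\le s$, outside a short transition window, its exact order is $\Psi(K,s,n)$.
\item[(ii)] The best stopping time gives $\min\{n^{1/4}s^{-1/2},s^{-1/3}\}$, up to $(\ln s)^{1/4}$ when $n$ is slightly below $s^{2/3}$. Thus $n^{1/4}$ replaces the factor $n^{1/2}$ of uniform convergence. For $n\ge4$, the lower bound also holds for data-dependent stopping rules.
\item[(iii)] We give two computable certificates, valid at every confidence level. In the strongly monotone case, the condition number multiplies $1/s$ rather than $1/\sqrt s$, and this term is unavoidable.
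\item[(iv)] For Nash games with compact strategy sets, cocoercivity suffices for a certificate that holds at all iterations simultaneously and does not deteriorate with $K$.
\end{enumerate}

\subsection{Paper organization and notation}
Section~\ref{sec:background} states the problem and the concentration tools. Section~\ref{sec:upper} proves the upper bounds, and \S\ref{sec:worst} proves the lower bounds and the main theorem. Section~\ref{sec:games} treats Nash games.

We write $\|\cdot\|$ for the Euclidean norm, $\mathrm N_\Omega$ for the normal cone of $\Omega$, and $\mathrm J_{\gamma\mc A}=(\Id+\gamma\mc A)^{-1}$ for the resolvent, which is firmly nonexpansive \cite{BC}. A map $F$ is $\theta$-cocoercive if $\inner{F(u)-F(w)}{u-w}\ge\theta\|F(u)-F(w)\|^2$ for all $u,w$. It is then $(1/\theta)$-Lipschitz. We often use that any subset of a ball of radius $R$ in $\R^n$ contains a $\varrho$-net of itself with at most $(1+2R/\varrho)^n$ points. The notation $a\lesssim b$ means $a\le Cb$, where $C$ depends only on the parameters $\theta,\gamma,M,D$ introduced below, and $a\asymp b$ means $a\lesssim b\lesssim a$.

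\section{Mathematical background}\label{sec:background}
\subsection{Problem statement}
Let $\xi^{(1)},\dots,\xi^{(s)}\in\Xi$, $s\ge2$, be independent samples from an unknown distribution.

\begin{standing}\label{sa}
The operator $\mc A$ is maximally monotone, and $\Omega\subseteq\R^n$ is a closed convex set containing its domain. The oracle $\mc O:\Omega\times\Xi\to\R^n$ is measurable and, for some $M>0$,
\[
\E\,\mc O(x,\xi)=\mc B(x),\qquad \|\mc O(x,\xi)-\mc B(x)\|\le M\qquad\text{for all }x\in\Omega,\ \xi\in\Xi .
\]
The initial point $x^0\in\Omega$ is deterministic and lies within distance $D>0$ of a zero $x^\star$ of $\mc A+\mc B$.
\end{standing}

As in \cite{MFB}, we bound only the noise, whereas \cite{FF} bounds the oracle itself. We consider the two regimes of \cite{FF}.

\begin{assumption}\label{ass:coco}
Each $\mc O(\cdot,\xi)$ is $\theta$-cocoercive, and $\gamma\in(0,2\theta)$. In this case we set $\kappa\eqdef1/\theta$ and $\tau\eqdef1$.
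\end{assumption}
\begin{assumption}\label{ass:smon}
Each $\mc O(\cdot,\xi)$ is $\mu$-strongly monotone and $\kappa$-Lipschitz, and $\gamma\in(0,2\mu/\kappa^2)$. In this case we set $\tau\eqdef\sqrt{1-\gamma(2\mu-\gamma\kappa^2)}$.
\end{assumption}

With $\hB\eqdef\frac1s\sum_{i=1}^s\mc O(\cdot,\xi^{(i)})$, the data-driven FB scheme is
\begin{equation}\label{eq:FB}
y^k=x^k-\gamma\hB(x^k),\qquad x^{k+1}=\mathrm J_{\gamma\mc A}(y^k).
\end{equation}
In both regimes, expanding the square shows that $\Id-\gamma\hB$ is $\tau$-Lipschitz. For $K\ge1$, define
\[
\hat r_K\eqdef\|y^{K-1}-y^K\|/\gamma,\qquad \Delta\eqdef\hB-\mc B .
\]
Since $(y^{K-1}-x^K)/\gamma\in\mc A(x^K)$, we have
\begin{equation}\label{eq:split}
(y^{K-1}-y^K)/\gamma\in(\mc A+\hB)(x^K),\qquad\text{and so}\qquad \res(x^K)\le\hat r_K+\|\Delta(x^K)\| .
\end{equation}
The term $\hat r_K$ is observable, so the task is to bound $\Delta$ at the data-dependent point $x^K$. Our upper bounds also cover the fixed-point residual used in \cite{FF,MFB}, because $\|x-\mathrm J_{\gamma\mc A}(x-\gamma\mc B(x))\|\le\gamma\,\res(x)$.

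\subsection{Preliminaries on stability and concentration}
We use the following moment inequality of Nguyen-Cung and Nguyen.

\begin{lemma}[{\cite[\S2.1]{NN}}]\label{lem:NN}
Let $g_1,\dots,g_s$ be measurable $\R^n$-valued functions of the sample with $\|g_i\|\le M$ and $\E[g_i\mid(\xi^{(j)})_{j\ne i}]=0$. Suppose that changing any $\xi^{(j)}$ with $j\ne i$ changes $g_i$ by at most $\beta$. Then, for all $p\ge2$,
\[
\Big(\E\big\|\textstyle\sum_i g_i\big\|^p\Big)^{1/p}\le15ps\beta+2M\sqrt{ps}.
\]
\end{lemma}

Results at fixed confidence, including our main theorem, need only the elementary case $p=2$. Indeed, let $\E_j$ integrate out $\xi^{(j)}$. For $i\ne j$ we have $\E\inner{g_i}{g_j}=\E\inner{g_i-\E_jg_i}{g_j-\E_ig_j}\le\beta^2$, so that $\E\|\sum_ig_i\|^2\le sM^2+s^2\beta^2$.

Next, let $G(x,\xi)\eqdef\mc O(x,\xi)-\mc B(x)$, which is $2\kappa$-Lipschitz in $x$. Define two pseudometrics on $\Omega$ by
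\[
d(u,w)^2\eqdef\E\|G(u,\xi)-G(w,\xi)\|^2,\qquad
\hat d(u,w)^2\eqdef\frac1s\sum_{i=1}^s\|\mc O(u,\xi^{(i)})-\mc O(w,\xi^{(i)})\|^2 .
\]
Both $d(u,w)$ and $\hat d(u,w)$ are at most $\kappa\|u-w\|$, and $d\le2M$. Fix $u,w\in\Omega$ and $\Lambda>0$. Bernstein's inequality \cite[\S2.8]{BLM}, applied along each direction of a $\frac12$-net of the unit sphere, gives
\begin{equation}\label{eq:bern}
\|\Delta(u)-\Delta(w)\|\le3d(u,w)\sqrt{\Lambda/s}+3M\Lambda/s
\quad\text{with probability at least }1-5^ne^{-\Lambda}.
\end{equation}
Finally, Hoeffding's inequality in Hilbert space \cite{Pinelis} gives, for $\delta\in(0,1)$,
\begin{equation}\label{eq:hoeff}
\|\Delta(x^\star)\|\le\varepsilon_s\eqdef M\sqrt{2\ln(4/\delta)/s}\quad\text{with probability at least }1-\delta/2 .
\end{equation}

\section{Residual bounds for the data-driven FB algorithm}\label{sec:upper}
\subsection{Stability bounds independent of the dimension}
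The first certificate combines known ingredients: the sensitivity estimate of \cite{FF,MFB}, the reduction of \cite{BKZ}, and Lemma~\ref{lem:NN}.

\begin{theorem}\label{th:free}
Let Assumption~\ref{ass:coco} or \ref{ass:smon} hold. Fix $K\ge1$ and $\delta\in(0,1)$, and put $p\eqdef\max\{2,\ln(1/\delta)\}$ and $T_K\eqdef\gamma\sum_{k=0}^{K-1}\tau^k$. With probability at least $1-\delta$,
\[
\res(x^K)\le\hat r_K+6M\sqrt{\frac ps}+168\,\frac{p\,\kappa MT_K}{s}.
\]
Here $T_K=\gamma K$ under Assumption~\ref{ass:coco}, and $T_K\le2/(2\mu-\gamma\kappa^2)$ under Assumption~\ref{ass:smon}.
\end{theorem}
\begin{proof}
Changing one sample changes $\hB$ by at most $2M/s$ at every point. The two trajectories thus satisfy $\|x^{k+1}-\tilde x^{k+1}\|\le\tau\|x^k-\tilde x^k\|+2\gamma M/s$, whence $\|x^K-\tilde x^K\|\le2MT_K/s$.

Let $x^{K,i}$ be the output when $\xi^{(i)}$ is replaced by an independent copy $\xi'$, and set $g_i\eqdef\E_{\xi'}G(x^{K,i},\xi^{(i)})$. These functions satisfy the hypotheses of Lemma~\ref{lem:NN} with $\beta=4\kappa MT_K/s$, and $\|\Delta(x^K)-\frac1s\sum_ig_i\|\le\beta$. By Markov's inequality, with probability at least $1-e^{-p}$,
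\[
\|\Delta(x^K)\|\le\beta+e\big(15p\beta+2M\sqrt{p/s}\big)\le42p\beta+6M\sqrt{p/s}.
\]
Now apply \eqref{eq:split}. The last claim follows from $\gamma/(1-\tau)\le2\gamma/(1-\tau^2)$.
\end{proof}

\subsection{Cocoercivity yields localized bounds}
The empirical problem may have no zero, and its iterates may drift a distance of order $K/\sqrt s$. We show that they move much less in the pseudometric $\hat d$. Let $(w^k)$ be the iterates of \eqref{eq:FB}, on the same data, started at $w^0=x^\star$. Put $e_\star\eqdef\|\Delta(x^\star)\|$.

\begin{lemma}\label{lem:path}
Let Assumption~\ref{ass:coco} hold and $\alpha\eqdef1-\gamma/(2\theta)$. For every dataset and every $K\ge1$:
\begin{enumerate}
\item[(i)] $\hat r_K\le e_\star+D/(\gamma\sqrt{\alpha K})$;
\item[(ii)] $\|x^K-w^K\|\le D$, $\|w^K-x^\star\|\le\gamma Ke_\star$, and $(\mc A+\hB)(w^K)$ contains a vector of norm at most $e_\star$;
\item[(iii)] $\theta\,\hat d(x^K,w^K)^2\le D(\hat r_K+e_\star)$ and $\theta\,\hat d(w^K,x^\star)^2\le2e_\star\|w^K-x^\star\|$.
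\end{enumerate}
\end{lemma}
\begin{proof}
Let $\mc T\eqdef\mathrm J_{\gamma\mc A}\circ(\Id-\gamma\hB)$, and note that $\hB$ is $\theta$-cocoercive. Given $u,w\in\Omega$, let $a$ and $b$ be the differences between their displacements in the forward and in the backward step. These steps decrease the squared distance by at least $c\|a\|^2$ and $\|b\|^2$, respectively, where $c=2\theta/\gamma-1$. Since $c\|a\|^2+\|b\|^2\ge\frac c{1+c}\|a+b\|^2$, we obtain the usual averagedness inequality
\begin{equation}\label{eq:avg}
\|\mc Tu-\mc Tw\|^2\le\|u-w\|^2-\alpha\|(u-\mc Tu)-(w-\mc Tw)\|^2 .
\end{equation}
In particular, $\|x^K-w^K\|\le D$, and step lengths are nonincreasing along each trajectory.

From $x^\star=\mathrm J_{\gamma\mc A}(x^\star-\gamma\mc B(x^\star))$ we get $\|w^1-w^0\|\le\gamma e_\star$, so every step of $(w^k)$ has length at most $\gamma e_\star$. The inclusion in \eqref{eq:split}, written for $(w^k)$, provides a vector of norm at most $\|w^K-w^{K-1}\|/\gamma\le e_\star$. This proves (ii).

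Summing \eqref{eq:avg} along the two trajectories gives some $k<K$ with $\|x^{k+1}-x^k\|\le\gamma e_\star+D/\sqrt{\alpha K}$. Since $\gamma\hat r_K\le\|x^K-x^{K-1}\|\le\|x^{k+1}-x^k\|$, (i) follows.

Finally, let $v\in(\mc A+\hB)(u)$ and $v'\in(\mc A+\hB)(u')$. Cocoercivity of each sample and monotonicity of $\mc A$ give
\begin{equation}\label{eq:energy}
\theta\,\hat d(u,u')^2\le\inner{\hB(u)-\hB(u')}{u-u'}\le\inner{v-v'}{u-u'} .
\end{equation}
Claim (iii) follows from \eqref{eq:split}, (ii) and $\Delta(x^\star)\in(\mc A+\hB)(x^\star)$.
\end{proof}

\begin{lemma}\label{lem:unif}
Let Assumption~\ref{ass:coco} hold. Fix $R\ge0$ and $\delta\in(0,1)$, and put
\[
\Lambda=\Lambda(R)\eqdef2n\ln\Big(3+\frac{6Rs}{\theta M}\Big)+\ln\frac2\delta .
\]
With probability at least $1-\delta/2$, all $u,w\in\Omega$ within distance $R$ of $x^\star$ satisfy
\begin{align}
\|\Delta(u)-\Delta(w)\|&\le3d(u,w)\sqrt{\Lambda/s}+13M\Lambda/s,\label{eq:u1}\\
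d(u,w)&\le2\hat d(u,w)+13M\sqrt{\Lambda/s},\label{eq:u2}\\
\|\Delta(u)-\Delta(w)\|&\le6\min\{\hat d(u,w),M\}\sqrt{\Lambda/s}+52M\Lambda/s.\label{eq:u3}
\end{align}
\end{lemma}
\begin{proof}
Fix $u,w$, and write $X_i=\mc O(u,\xi^{(i)})-\mc O(w,\xi^{(i)})$ and $m=\lfloor s/2\rfloor\ge s/3$. The $m$ variables $\frac12\|X_{2i}-X_{2i-1}\|^2$ are independent, lie in $[0,8M^2]$ and have mean $d^2$. Their average is at most $3\hat d^2$. By the multiplicative Chernoff bound, with probability at least $1-e^{-\Lambda}$ we have $d^2\le3\hat d^2+d\sqrt{16M^2\Lambda/m}$, and hence $d\le2\hat d+7M\sqrt{\Lambda/s}$.

Apply this estimate and \eqref{eq:bern} to all pairs in a $(\theta M/s)$-net of the set under consideration. The probability of a failure is at most
\[
\big(1+2Rs/(\theta M)\big)^{2n}(5^n+1)e^{-\Lambda}\le\delta/2 .
\]
Moving $u,w$ to their nearest net points changes $d$ and $\hat d$ by at most $2M/s$, and $\Delta(u)-\Delta(w)$ by at most $4M/s$. As $\Lambda\ge1$, this gives \eqref{eq:u1} and \eqref{eq:u2}. Together with $d\le2M$, they imply \eqref{eq:u3}.
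\end{proof}

The second certificate is computable once the bound $D$ is known.

\begin{theorem}\label{th:local}
Let Assumption~\ref{ass:coco} hold, and fix $K\ge1$ and $\delta\in(0,1)$. With $\varepsilon_s$ as in \eqref{eq:hoeff}, put
\[
R_K\eqdef\min\{D+\gamma K\varepsilon_s,\ \mathrm{diam}\,\Omega\},\qquad
\sigma_K\eqdef\sqrt{D(\hat r_K+\varepsilon_s)/\theta}+\sqrt{2R_K\varepsilon_s/\theta}.
\]
With probability at least $1-\delta$,
\begin{equation}\label{eq:cert}
\res(x^K)\le\hat r_K+\varepsilon_s+6\min\{\sigma_K,M\}\sqrt{\frac{\Lambda(R_K)}s}+52\,\frac{M\Lambda(R_K)}s .
\end{equation}
\end{theorem}
\begin{proof}
Intersect the event in \eqref{eq:hoeff} with that of Lemma~\ref{lem:unif} for the deterministic radius $R_K$. By Lemma~\ref{lem:path}, both $x^K$ and $w^K$ are within distance $R_K$ of $x^\star$, and $\hat d(x^K,x^\star)\le\sigma_K$. Apply \eqref{eq:u3} to $(x^K,x^\star)$, and then \eqref{eq:split}.
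\end{proof}

\subsection{Removing the logarithm from the leading term}
The logarithm in $\Lambda$ comes from covering a whole Euclidean ball. Approximate empirical zeros form a much smaller set, but this set depends on the data. We decouple it by using the symmetry of \eqref{eq:FB}: the point $w^K$ is also an approximate zero for each half of the sample. The split is used only in the proof.

\begin{lemma}\label{lem:chain}
Let Assumption~\ref{ass:coco} hold, $s\ge4$, and $\nu\eqdef n\ln s\le K\le s$. With probability at least $0.95$,
\[
\res(x^K)\lesssim\frac1{\sqrt K}+\frac{\sqrt{nK}}s+\frac\nu s+K^{-1/4}\sqrt{\frac\nu s}.
\]
\end{lemma}
\begin{proof}
Split the sample into two fixed parts of sizes $s_1=\lfloor s/2\rfloor$ and $s_2=s-s_1$. Let $\hB_i,\Delta_i,\hat d_i$ refer to part $i$, and write $w=w^K$, still computed from the whole sample.

\emph{Step 1: symmetry.} Randomly permuting the sample preserves its law and leaves $w$ unchanged. Given the original sample, $\Delta_i(w)$ then becomes the mean of $s_i$ draws without replacement from the vectors $G(w,\xi^{(j)})$, $j\le s$, whose mean is $\Delta(w)$. Hence $\E\|\Delta_i(w)-\Delta(w)\|^2\le M^2/s_i$. Also $\E e_\star^2\le M^2/s$. By Chebyshev's inequality, there is a deterministic $r\asymp s^{-1/2}$ such that, with probability at least $0.99$,
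\begin{equation}\label{eq:halves}
e_\star\le r/2,\qquad\|\Delta_i(w)-\Delta(w)\|\le r/2\quad(i=1,2).
\end{equation}
By Lemma~\ref{lem:path}(ii), on this event $w$ belongs to
\[
\mc F\eqdef\big\{u:\ \|u-x^\star\|\le\gamma Kr,\ \text{and }\|v_u\|\le r\text{ for some }v_u\in(\mc A+\hB_1)(u)\big\},
\]
a set that depends only on the first part. Moreover, with probability at least $0.99$, the conclusions of Lemma~\ref{lem:unif} hold for the whole sample and for both parts, with $R=D+\gamma Kr$ and $\Lambda\lesssim\nu$.

\emph{Step 2: covering $\mc F$.} Fix a realization of the first part for which \eqref{eq:u2} holds and $\mc F\ne\emptyset$. Choose one $v_u$ for each $u\in\mc F$, and use Minty's parametrization \cite{Minty}, $z_u\eqdef u-x^\star+\gamma Kv_u$. Then $\|z_u\|\le2\gamma Kr$, and \eqref{eq:energy} gives
\[
\theta\,\hat d_1(u,u')^2\le\inner{v_u-v_{u'}}{u-u'}\le\frac{\|z_u-z_{u'}\|^2}{4\gamma K}.
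\]
Take nets of $\{z_u\}$ of radii $2^{2-j}\gamma Kr$, $j\ge0$. They yield maps $\pi_j:\mc F\to\mc F$ with at most $(1+2^j)^n$ values, with $\pi_0$ equal to a constant $u_0$, and with $\hat d_1(u,\pi_ju)\lesssim2^{-j}\sqrt{K/s}$. Let $J\ge0$ be the smallest integer such that $4^{-J}K\le\nu$. For $j\le J$ we have $\nu\le4^{1-j}K$, so \eqref{eq:u2} implies
\begin{equation}\label{eq:links}
d(u,\pi_ju)\lesssim2^{-j}\sqrt{K/s}\qquad(u\in\mc F,\ 0\le j\le J).
\end{equation}

\emph{Step 3: chaining on the second part.} For $1\le j\le J$ there are at most $e^{3nj}$ pairs $(\pi_ju,\pi_{j-1}u)$. Apply \eqref{eq:bern} to each of them, on the independent second part, with $\Lambda=12nj$. The total conditional failure probability is at most $\sum_{j\ge1}5^ne^{-9nj}<0.01$. With conditional probability at least $0.99$ we also have $\|\Delta_2(u_0)\|\lesssim s^{-1/2}$. Summing over $j$ and using \eqref{eq:links}, we get for all $u\in\mc F$
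\[
\|\Delta_2(\pi_Ju)\|\lesssim\frac1{\sqrt s}+\sum_{j=1}^J\Big(2^{-j}\frac{\sqrt{njK}}s+\frac{nj}s\Big)\lesssim\frac1{\sqrt s}+\frac{\sqrt{nK}}s ,
\]
because $J^2\lesssim(1+\ln(K/n))^2\lesssim\sqrt{K/n}$. Furthermore, \eqref{eq:u1} for the second part and \eqref{eq:links} give $\|\Delta_2(u)-\Delta_2(\pi_Ju)\|\lesssim\nu/s$. Taking $u=w$ and using \eqref{eq:halves},
\[
\|\Delta(w)\|\lesssim s^{-1/2}+\sqrt{nK}/s+\nu/s .
\]

\emph{Step 4: return to $x^K$.} Since $K\le s$, Lemma~\ref{lem:path} gives $\hat r_K\lesssim K^{-1/2}$ and $\hat d(x^K,w)\lesssim K^{-1/4}$. Apply \eqref{eq:u3} to $(x^K,w)$, and then \eqref{eq:split}. The failure probabilities sum to at most $0.04$.
\end{proof}

\section{The worst-case residual of the data-driven FB algorithm}\label{sec:worst}
Fix $\theta,M,D>0$ and $\gamma\in(0,2\theta)$. Let $\varepsilon^\star(K,s,n)$ be the infimum of all $\varepsilon$ such that
\[
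\mathbb P\{\res(x^K)\le\varepsilon\}\ge0.95
\]
for every problem in $\R^n$ that satisfies Standing Assumption~\ref{sa} and Assumption~\ref{ass:coco}. This is the best radius that can be guaranteed in advance at confidence $95\%$.

\subsection{Three worst-case examples}
Each example extends to higher dimensions by adding coordinates on which both operators vanish. The first is the known planar rotation \cite{GY}. Given an integer $L\ge1$, let $\mc O=0$, let $\mc A$ be $(\gamma\sqrt L)^{-1}$ times the rotation by $\pi/2$, and let $\|x^0\|=D$. Then $\|x^K\|=D(1+1/L)^{-K/2}$, so
\begin{equation}\label{eq:rot}
\res(x^K)\ge\frac{D}{\gamma\sqrt{eL}}\qquad\text{for all }K\le L .
\end{equation}

The other two are \emph{normalized examples}, by which we mean the following. The variable is $x=(z,t)\in\Omega=\Omega'\times[-1,1]$, with $\Omega'$ compact and convex. We take $\mc A=\mathrm N_\Omega$, $x^0=x^\star=0$, and $\mc O=\nabla_xf$ for a $C^2$ function $f$ satisfying
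\[
0\preceq\nabla_x^2f\preceq3I,\qquad\|\nabla_xf\|\le6\qquad\text{on }\Omega .
\]
The step size is $h\in(0,1/3]$. The last component of $\mc B(z,t)$ is $ct$ for some $c\ge1$. The last component of a normal vector is zero or has the sign of $t$, so $\res(z,t)\ge|t|$.

Integrating the Hessian along segments shows that such an oracle is $\frac13$-cocoercive. With $\ell=\theta M/2$, the rescaled oracle $\frac M{12}\mc O(x/\ell,\xi)$ on $\ell\Omega$ is therefore $2\theta$-cocoercive and has norm at most $M/2$. Its FB iterates with step $\gamma$ are $\ell$ times the normalized iterates with $h=\gamma/(6\theta)$, and residuals are multiplied by $M/12$. Hence normalized examples give lower bounds on $\varepsilon^\star$.

\begin{lemma}\label{lem:cells}
Assign to each of $s$ samples, independently, a uniform cell in $\{1,\dots,m\}$, $m\le s$, and an independent uniform sign. Let $n_j$ be the number of samples in cell $j$, and $Z_j$ the sum of their signs. Call $j$ \emph{good} if $Z_j^2\ge s/(10m)$ and $n_j\le20s/m$. With probability at least $1/10$, at least $m/20$ cells are good.
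\end{lemma}
\begin{proof}
With $a=s/m\ge1$, we have $\E n_j=\E Z_j^2=a$ and $\E Z_j^4\le a+3a^2\le4a^2$. By the Paley--Zygmund and Markov inequalities, a cell is good with probability at least $0.81/4-1/20\ge3/20$. The fraction $Y$ of good cells thus satisfies $3/20\le\E Y\le1/20+\mathbb P\{Y\ge1/20\}$.
\end{proof}

In the second example, $z$ accumulates the sampling noise, and $t$ responds to its correlation with the data.

\begin{lemma}\label{lem:quad}
Let $1\le m\le L\le s$ be integers with $L\ge2$. There is a quadratic normalized example in $\R^{m+1}$, with $\nabla_x^2f\succeq I/L$, such that with probability at least $1/10$
\[
\res(x^K)\ge t^K\ge\frac{h^2}{3200}\,\frac{\sqrt{mL}}s\qquad\text{for all }K\ge L .
\]
\end{lemma}
\begin{proof}
Let $\lambda=\sqrt{m/L}$ and $\Omega'=[-1/\lambda,1/\lambda]^m$. For $\xi=(j,\omega)$ uniform on $\{1,\dots,m\}\times\{\pm1\}$, set
\[
f(z,t;\xi)=\frac{\|z\|^2+t^2}{2L}-\omega z_j+\frac12(\lambda\omega z_j-t)^2 .
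\]
The eigenvalues of the Hessian lie between $1/L$ and $1/L+\lambda^2+1\le3$. On $\Omega$ we have $\|\nabla f\|\le\sqrt{L+1}/L+1+2\sqrt2\le6$. Also $\mc B(z,t)=(2z/L,(1+1/L)t)$. So the example is normalized.

With the notation of Lemma~\ref{lem:cells} and $a_j\eqdef1/L+\lambda^2n_j/s$, an FB step consists of
\[
z_j\mapsto(1-ha_j)z_j+h(1+\lambda t)\frac{Z_j}s,\qquad
t\mapsto\Big(1-h-\frac hL\Big)t+h\lambda\sum_j\frac{Z_j}sz_j,
\]
followed by coordinatewise clipping to $\Omega$. After flipping the signs of some coordinates $z_j$, we may assume that all $Z_j\ge0$. All coefficients are then nonnegative, so the step preserves the coordinatewise order. Since $x^1\ge0=x^0$, every coordinate is nonnegative and nondecreasing in $k$.

Put $\zeta=(10ms)^{-1/2}$. For a good cell, $Z_j/s\ge\zeta$ and $a_j\le21/L$. We claim that $z_j^k\ge c_k\eqdef hk\zeta/8$ for $k\le L$. Indeed, $c_k\le L\zeta/24\le1/\lambda$, so clipping does not affect this lower bound, and the induction step is
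\[
(1-ha_j)c_k+h\zeta\ge c_k+h\zeta(1-21/24)=c_{k+1}.
\]
In particular, $z_j^{L-1}\ge hL\zeta/16$. On the event of Lemma~\ref{lem:cells}, for every $K\ge L$,
\[
t^K\ge t^L\ge\min\Big\{1,\ h\lambda\,\frac m{20}\,\zeta\,\frac{hL\zeta}{16}\Big\}=\frac{h^2\sqrt{mL}}{3200\,s}.\qedhere
\]
\end{proof}

In the third example, a long run stores several sample sums in the digits of each coordinate.

\begin{lemma}\label{lem:digits}
Let $m,q\ge1$ be integers with $mq\le s$, and let $b=2s+1$. There is a normalized example in $\R^{m+1}$ such that with probability at least $1/10$
\[
\res(x^K)\ge10^{-4}\sqrt{\frac{mq}s}-\frac4{h\sqrt K}\qquad\text{for all }K\ge b^{8q}.
\]
\end{lemma}
\begin{proof}
Every integer $W$ has a unique finite expansion $W=\sum_{l\ge1}c_l(W)b^{l-1}$ with digits $c_l(W)\in\{-s,\dots,s\}$. Define
\[
\phi_l(v)\eqdef\mathrm{sgn}(c_l(W))\cos^4(\pi v)\qquad\text{for }|v-W|\le\tfrac12,\ W\in\mathbb Z .
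\]
This function is $C^2$, with $|\phi_l|\le1$, $|\phi_l'|\le5$ and $|\phi_l''|\le40$, and $\phi_l'$ vanishes on $\mathbb Z$. Let $\eta=b^{1-q}/s$ and $\Omega'=\{z\in\R^m:\|z\|\le\eta^{-2}\}$. For $\xi=(j,l,\omega)$ uniform on $\{1,\dots,m\}\times\{1,\dots,q\}\times\{\pm1\}$, set
\[
f(z,t;\xi)=\frac{\eta^2\|z\|^2+t^2}2-\omega b^{l-q}z_j-\frac{\omega\,t\,\phi_l(\eta z_j)}{100}.
\]
In the variables $(\eta z,t)$, the Hessian on $\Omega$ differs from $I$ by at most $0.45$ in operator norm. Hence $\frac{\eta^2}2I\preceq\nabla_x^2f\preceq\frac32I$. Moreover, $\|\nabla f\|\le4$ on $\Omega$ and $\mc B(z,t)=(\eta^2z,t)$. So the example is normalized.

Let $Z_{jl}$ be the sum of the signs in cell $(j,l)$, and let $W_j=\sum_lZ_{jl}b^{l-1}$. Then $c_l(W_j)=Z_{jl}$. The vector $\eta W$ is the sample average of vectors of norm at most one, so $\|\eta W\|\le1$. Consequently, the point $\hat x=(\hat z,\hat t)$ with
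\[
\hat z=W/\eta,\qquad\hat t=\frac1{100s}\sum_{j,l}|Z_{jl}|
\]
lies in $\Omega$. It satisfies $\hB(\hat x)=0$, because $\phi_l'(W_j)=0$ and $\phi_l(W_j)=\mathrm{sgn}(Z_{jl})$. Lemma~\ref{lem:cells}, with $mq$ cells, gives $\hat t\ge10^{-4}\sqrt{mq/s}$ with probability at least $1/10$.

The FB map is a contraction with factor $1-h\eta^2/2$. Since $\eta^{-4}\le b^{4q}\le\sqrt K$,
\[
|t^K-\hat t|\le2\eta^{-2}e^{-h\eta^2K/2}\le\frac4{h\eta^4K}\le\frac4{h\sqrt K}.\qedhere
\]
\end{proof}

\subsection{Matching bounds and the best stopping time}
We can now prove the main result.

\begin{theorem}\label{th:main}
For all $n\ge2$, $s\ge3$ and $K\ge1$, with $\Psi$ as in \eqref{eq:Psi},
\[
\Psi(K,s,n)\ \lesssim\ \varepsilon^\star(K,s,n)\ \lesssim\ \Psi(K,s,n\ln s)\ \le\ \sqrt{\ln s}\;\Psi(K,s,n).
\]
Moreover, let $K_0\eqdef\max\{n,s^{2/3}\}$. If $K\le s$ and $K\notin(K_0,K_0\ln^2s)$, then
\[
\varepsilon^\star(K,s,n)\asymp\frac1{\sqrt K}+\frac{\sqrt{K\min\{K,n\}}}s .
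\]
\end{theorem}
\begin{proof}
\emph{Upper bounds.} By \eqref{eq:split} and Lemma~\ref{lem:path}(i), $\res(x^K)\lesssim1$ for every dataset. Since $\Psi\ge s^{-1/2}$, we may assume $s\ge4$. We use \eqref{eq:hoeff} and Theorems~\ref{th:free} and \ref{th:local} with $\delta=1/40$. In particular, $\hat r_K\lesssim K^{-1/2}+s^{-1/2}$. Put $\nu=n\ln s$.

Suppose first that $K\le s$. Theorem~\ref{th:free} gives $\varepsilon^\star\lesssim K^{-1/2}+K/s$, and $K/s\le K^{-1/2}$ when $K\le s^{2/3}$. Thus $\varepsilon^\star\lesssim\Psi(K,s,n)$ if $K\le K_0$, and $\varepsilon^\star\lesssim\Psi(K,s,\nu)$ if $K\le\max\{\nu,s^{2/3}\}$.

If $\max\{\nu,s^{2/3}\}<K\le s$, then $\Lambda(R_K)\lesssim\nu$ and $\sigma_K^2\lesssim K^{-1/2}+K/s\lesssim K/s$. Theorem~\ref{th:local} gives
\[
\varepsilon^\star\lesssim K^{-1/2}+\sqrt{\nu K}/s+\nu/s\lesssim\Psi(K,s,\nu).
\]
If $K_0\ln^2s\le K\le s$, then $K\ge n\ln^2s$ and $K^{3/2}\ge s\ln s$. The last two terms in Lemma~\ref{lem:chain} are then each at most $\sqrt{nK}/s$, so $\varepsilon^\star\lesssim\Psi(K,s,n)$.

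For $K>s$ we have $\Lambda(R_K)\lesssim n\ln K$. Theorem~\ref{th:local} and $\res(x^K)\lesssim1$ give $\varepsilon^\star\lesssim\min\{1,\sqrt{n\ln K/s}\}=\Psi(K,s,\nu)$.

\emph{Lower bounds.} By \eqref{eq:rot} with $L=K$, we always have $\varepsilon^\star\gtrsim K^{-1/2}$. This settles $K=1$. For $2\le K\le s$, add Lemma~\ref{lem:quad} with $L=K$ and $m=\min\{n-1,K\}$.

For $K>s$, let $m=\min\{n-1,s\}$ and $b=2s+1\le s^2$. If $K<b^8$, then $\ln K/\ln s\le16$, and Lemma~\ref{lem:quad} with $L=s$ gives $\varepsilon^\star\gtrsim\sqrt{m/s}\gtrsim\Psi(K,s,n)$. Otherwise take
\[
q=\min\Big\{\Big\lfloor\frac{\ln K}{8\ln b}\Big\rfloor,\Big\lfloor\frac sm\Big\rfloor\Big\}\ge1,
\qquad\text{so that}\qquad mq\ge\min\Big\{\frac{m\ln K}{32\ln s},\frac s2\Big\}.
\]
Lemma~\ref{lem:digits} then yields $\Psi(K,s,n)\lesssim\sqrt{mq/s}\lesssim\varepsilon^\star+K^{-1/2}\lesssim\varepsilon^\star$.
\end{proof}

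\begin{corollary}\label{cor:stop}
Let $\psi(s,n)\eqdef\min\{n^{1/4}s^{-1/2},s^{-1/3}\}$. For $n\ge2$ and $s\ge3$,
\[
\psi(s,n)\lesssim\inf_{K\ge1}\varepsilon^\star(K,s,n)\lesssim\psi(s,n\ln s).
\]
The factor $\ln s$ can be dropped if $n\le s^{2/3}/\ln^4s$ or $n\ge s^{2/3}$. For $n\ge4$, there is a single problem on which $\inf_{K\ge1}\res(x^K)\gtrsim\psi(s,n)$ with probability at least $1/10$.
\end{corollary}
\begin{proof}
We have $K^{-1/2}+K/s\ge s^{-1/3}$ and $K^{-1/2}+\sqrt{nK}/s\ge n^{1/4}s^{-1/2}$. For $K>s$ we have $\Psi\ge\min\{1,\sqrt{n/s}\}$. Hence $\Psi(K,s,n)\ge\psi(s,n)$ for all $K$.

For real $\nu\ge1$, the choice $K(\nu)=\lceil\max\{s/\sqrt\nu,s^{2/3}\}\rceil\le s$ gives $\Psi(K(\nu),s,\nu)\lesssim\psi(s,\nu)$. Take $\nu=n\ln s$ in general. In the two special ranges take $\nu=n$, since then $K(n)\ge K_0\ln^2s$ or $K(n)\le K_0$, respectively.

For the last claim, take the product of the rotation and the rescaled example of Lemma~\ref{lem:quad}, with $L=K(n)$ and $m=\min\{n-3,L\}$. For all $K\le L$, the first factor has residual $\gtrsim L^{-1/2}\gtrsim\psi(s,n)$. With probability at least $1/10$, the second has residual $\gtrsim\sqrt{mL}/s\gtrsim\psi(s,n)$ for all $K\ge L$.
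\end{proof}

\subsection{Discussion on our results}
\begin{itemize}
\item \emph{Dependence on $K$.} A term of order $K/\sqrt s$ vanishes only if $K=o(\sqrt s)$. By Theorem~\ref{th:main}, the residual vanishes uniformly in the dimension exactly when $K\to\infty$ and $K=o(s)$. In fixed dimension, $K\to\infty$ and $\ln K=o(s)$ suffice. Some limit on $K$ is necessary, since $\sup_{K>s}\varepsilon^\star(K,s,2)\gtrsim1$ for every $s$.
\item \emph{Strong monotonicity.} For $\gamma\le\mu/\kappa^2$ and fixed confidence, the statistical term in Theorem~\ref{th:free} is $O(M/\sqrt s+\kappa M/(\mu s))$. The second summand cannot be reduced in a dimension-free bound when $\kappa/\mu=O(s)$. Indeed, Lemma~\ref{lem:quad} with $m=L$ has $\mu=1/L$, $\kappa=3$ and $M=12$. For $h=1/3$ its iterates converge to the unique empirical zero, which thus has $t\ge L/(28800s)$ with probability at least $1/10$. Every step size allowed by Assumption~\ref{ass:smon} leads to the same limit.
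\item \emph{Globally bounded oracles.} A firmly nonexpansive map on a subset of $\R^n$ has a firmly nonexpansive extension to $\R^n$ with values in the closed convex hull of its range \cite{Bauschke}. Applied to $\theta\mc O(\cdot,\xi)$, this shows that our lower bounds persist if the oracle must be cocoercive and bounded on all of $\R^n$, as in \cite{FF}.
\item \emph{Constants.} The numerical constants are not optimized. Our improvements concern the dependence on $K$, $s$, $n$ and the condition number.
\end{itemize}

\section{Finite-sample guarantees for stochastic Nash games}\label{sec:games}
Consider agents $i=1,\dots,N$ with costs $\mathbb J_i(x)=\E J_i(x_i,x_{-i},\xi)+g_i(x_i)$. Each $g_i$ is proper, convex and lower semicontinuous, with compact domain. Each $J_i$ is integrable, and convex and differentiable in $x_i$. Put
\[
\Omega=\prod_i\mathrm{dom}\,g_i,\qquad\mc A=\partial g_1\times\dots\times\partial g_N,\qquad\mc O(x,\xi)=\big(\nabla_{x_i}J_i(x,\xi)\big)_{i=1}^N .
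\]
Then \eqref{eq:FB} is the proximal gradient scheme that \cite[\S IV]{FF} analyzes under strong monotonicity. A point is an $\varepsilon$-equilibrium if no agent can lower its cost by more than $\varepsilon$ through a unilateral change.

\begin{corollary}
Let Standing Assumption~\ref{sa} and Assumption~\ref{ass:coco} hold with $D=\mathrm{diam}\,\Omega$, and let $\varepsilon_K$ be the right-hand side of \eqref{eq:cert}. With probability at least $1-\delta$, the iterate $x^K$ is a $D\varepsilon_K$-equilibrium for all $K\ge1$ simultaneously. On the same event, for fixed $\delta$,
\[
\varepsilon_K=O\big(K^{-1/2}+s^{-1/2}+n\ln(s)/s\big).
\]
\end{corollary}
\begin{proof}
Here $R_K=D$, so the event used to prove Theorem~\ref{th:local} does not depend on $K$. On it, choose $v\in(\mc A+\mc B)(x^K)$ with $\|v\|\le\varepsilon_K$. The block $v_i$ is a subgradient of $\mathbb J_i(\cdot,x^K_{-i})$ at $x_i^K$. Hence, for every $u_i\in\mathrm{dom}\,g_i$,
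\[
\mathbb J_i(x^K)-\mathbb J_i(u_i,x_{-i}^K)\le\inner{v_i}{x_i^K-u_i}\le D\varepsilon_K .
\]
The rate follows from Lemma~\ref{lem:path}(i) and $2\sigma_K\sqrt{\Lambda/s}\le\sigma_K^2+\Lambda/s$.
\end{proof}

\section{Conclusion and outlook}
We have characterized the worst-case residual of data-driven FB splitting as a joint function of the iteration count, the sample size and the dimension. With the best stopping time, accuracy $\varepsilon$ takes $\min\{\sqrt n\,\varepsilon^{-2},\varepsilon^{-3}\}$ samples, up to a logarithmic factor near the crossover.

A factor of at most $\sqrt{\ln s}$ remains between our bounds when $K_0<K<K_0\ln^2s$ or $K>s$. We have also not determined the optimal dependence on the confidence level. Beyond these two questions, it would be useful to know whether the symmetry argument of Lemma~\ref{lem:chain} extends to the Douglas--Rachford and Davis--Yin methods.

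\end{document}
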